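\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}

\title{Conformal online aggregation of untrusted agents\\ with a bounded number of labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal online model aggregation (COMA) merges the prediction sets of $K$ agents by a vote that favors small sets. Its weights never use a label, so one agent whose sets are too small can destroy its coverage. We ask how many labels an aggregator must see when the data drift arbitrarily and up to $f$ agents are faulty. The other agents need only keep their excess errors on every time window sublinear in the horizon, as adaptive conformal inference does. Set sizes lie in $[0,1]$, the horizon is known and long enough, and guarantees hold in expectation, averaged over rounds. We show that $O(\alpha^{-1}\rho^{-2}\log(1+f))$ labels \emph{in total} suffice for coverage $1-\alpha$ and a size within $\rho$ of the best valid agent. This number depends neither on the horizon nor on $K$, and no assumption links the weights to the errors. Competing with a benchmark that switches among $s\le f$ valid agents replaces $\log(1+f)$ by $s\log(1+f/s)$. Accepting coverage $1-2\alpha$ replaces $\rho^{-2}$ by $\log(1/\rho)$. Both rates are optimal up to constants for small $\alpha$ and $\rho$, when $K\ge2f$ and the allowed excess is at least logarithmic in the horizon; for the second rate we also need $f\gtrsim s\log^2(1/\rho)$.
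\end{abstract}

\section{Introduction}
\label{sec:intro}
Conformal prediction turns a predictive model into a sequence of sets with a coverage guarantee \citep{vovk2005}, and adaptive versions keep a long-run guarantee under arbitrary drift \citep{gibbs2021}. When several agents run such methods, one would like a single set that is valid and about as small as theirs. \citet{coma} proposed COMA for this task. It takes a weighted majority vote of the sets and learns the weights from their past sizes. If the weights are negatively correlated with the errors, the vote has coverage $1-2\alpha$. Its cumulative size is at most about twice that of the best agent.

COMA is intended for decentralized systems in which agents share nothing but their sets. An attractive feature there is that the aggregator needs no labels: since every agent is valid, size alone tells which one is better. The same feature makes the method fragile. An agent that has stopped recalibrating, or that simply wants to be chosen, may report sets that are too small, and it is then rewarded with all the weight. The aggregator can only protect itself by obtaining some labels and checking. Under drift, a check at the start is useless, because an agent may fail at any time.

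This paper determines how many labels are needed. The total stays bounded as the horizon grows, and it depends logarithmically on the number of \emph{faulty} agents, whatever the number of agents. The resulting method needs no correlation assumption and loses no factor of two. It also runs on labels that arrive at random times, so it addresses the aggregator's side of the intermittent feedback question raised by \citet{coma}.

\subsection{Related work}
Selection among conformal predictors for exchangeable data is studied by \citet{yang2021} and \citet{liang2024}. In the online setting, \citet{hajihashemi2024} combine several models using the label of every round. \citet{hegazy2025} extend COMA to weights that depend on the current sizes, assuming that all inputs are valid. \citet{kang2024} consider malicious clients in federated calibration, in a batch setting. \citet{zhao2025} and \citet{skalse2026} calibrate a single online predictor from a subset of the labels. We know of no earlier bounds on the number of labels needed to aggregate untrusted sets under drift.

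The closest result in online learning is label-efficient prediction. With $m$ labels, the optimal average regret against $K$ experts is of order $\sqrt{(\log K)/m}$ \citep{cesa2005}. That result concerns one loss, whereas we must control coverage and size separately. Competing with experts that satisfy a constraint only over the whole horizon is impossible in general \citep{mannor2009}, which led to benchmarks that satisfy it on windows \citep{liakopoulos2019,braverman2025}. Our notion of validity is of this kind. Noisy observations of a constraint are studied by \citet{aggarwal2026}.

We borrow several tools. The vote with a uniform random threshold is from \citet{merging}. The slow movement of exponential weights is standard in learning with switching costs \citep{geulen2010}. Isolating good items from bad ones by random subsets goes back to superimposed codes \citep{kautz1964}. Exponentially growing Lagrange multipliers are used by \citet{sinha2024}. Sequences whose scale grows geometrically were used by \citet{srinivas2025} to prove lower bounds for online conformal prediction with full feedback. The new steps are a division of labor between unlabeled and labeled rounds that removes $K$ from the label count, a restart rule that makes the regret exponentially small in the label budget, and a matching lower bound.

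\subsection{Summary of contributions}
Suppose that we accept miscoverage $\alpha+\varepsilon$, with $0\le\varepsilon\le\alpha$, and an excess size $\rho$ over a benchmark that uses $s$ valid agents. Define
\begin{equation}\label{eq:LJ}
\Lambda:=s\log\Big(1+\frac fs\Big)+f\log\Big(1+\frac sf\Big),\qquad
J:=\Big\lceil\log_2\Big(2+\frac{\varepsilon}{\alpha\rho}\Big)\Big\rceil .
\end{equation}
For $1\le s\le f$, the quantity $\Lambda$ is of order $s\log(1+f/s)$.
\begin{itemize}
\item In Section~\ref{sec:algorithm} we introduce \emph{audited COMA}. For all long enough horizons, it attains both targets with
\begin{equation}\label{eq:rate}
O\left(\frac{\alpha\,J\,\Lambda}{(\varepsilon+\alpha\rho)^2}\right)
\end{equation}
labels in expectation (Theorem~\ref{th:upper}). Its coverage guarantee holds even if every agent is faulty.
\item In Section~\ref{sec:lower} we prove a lower bound for all aggregators, including those that output arbitrary sets and choose their labels adaptively. It matches \eqref{eq:rate} up to a constant if $1\le s\le f$ and either $\varepsilon\le\alpha\rho$ or $f\ge sJ^2$ (Corollary~\ref{cor:tight}). Here we assume $\alpha\le0.1$, $\varepsilon,\rho\le0.01$, $K\ge2f$, and an allowed excess of errors that is at least logarithmic in the horizon.
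\item In those ranges, coverage $1-\alpha$ costs $\Theta(\Lambda/(\alpha\rho^2))$ labels, while coverage $1-2\alpha$ costs $\Theta(\Lambda\log(1/\rho)/\alpha)$. The product of two logarithms in the second rate is caused by drift: for iid data their sum suffices (Remark~\ref{rem:iid}).
\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:setup} states the problem. Section~\ref{sec:free} shows what can be done without labels. Sections~\ref{sec:algorithm} and~\ref{sec:lower} contain the upper and lower bounds, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem setup}
\label{sec:setup}
The size of a set $\setc\subseteq\Y$ is $\nu(\setc)$, where $\nu$ is a probability measure, such as normalized cardinality or normalized length. Fix $\alpha\in(0,1)$. In each round $t=1,\dots,T$, the agents send sets $\setc_1^{(t)},\dots,\setc_K^{(t)}$, and a label $y^{(t)}$ is fixed but hidden from the aggregator. The sets and the label may depend on everything that happened in earlier rounds. The aggregator outputs a set $\setc^{(t)}$, after which it may request the label. We write
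\[
\ell_k^{(t)}:=\nu(\setc_k^{(t)}),\qquad \phi_k^{(t)}:=\ind\{y^{(t)}\notin\setc_k^{(t)}\}.
\]
We add an agent $0$ who always sends $\Y$, and let $e_0$ be the weight vector concentrated on this agent.

Fix $D\ge1$. Agent $k$ is \emph{valid} if
\begin{equation}\label{eq:valid}
\sum_{t=t_1}^{t_2}\big(\phi_k^{(t)}-\alpha\big)\le D\qquad\text{for all }1\le t_1\le t_2\le T.
\end{equation}

\begin{assumption}\label{ass}
There is a fixed set $F\subseteq[K]$, unknown to the aggregator, such that $|F|\le f$ and every agent outside $F$ is valid.
\end{assumption}

Nothing is assumed about the agents in $F$, whom we call faulty. The usual methods satisfy \eqref{eq:valid} with $D=o(T)$. For adaptive conformal inference with step size $\gamma$, the internal level stays in $[-\gamma,1+\gamma]$ \citep[Lemma 4.1]{gibbs2021}, so $D=(1+2\gamma)/\gamma$ works for every data sequence. Any method whose error count is within $b$ of $\alpha t$ at all times $t\le T$ has $D=2b$. For online conformal predictors on exchangeable data, the errors of each agent are dominated by independent Bernoulli$(\alpha)$ variables \citep{vovk2005}. By Hoeffding's inequality, $D=\sqrt{(T/2)\log(KT^3)}$ then works with probability $1-1/T$, and our results apply conditionally on the data.

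A \emph{benchmark} is a fixed sequence $k_1,\dots,k_T$ of agents in $[K]\setminus F$ that takes at most $s$ distinct values and consists of at most $S$ constant pieces. A single agent corresponds to $s=S=1$. An aggregator is \emph{$(\varepsilon,\rho)$-accurate} if, whenever Assumption~\ref{ass} holds and for every benchmark,
\begin{equation}\label{eq:goal}
\frac1T\sum_{t=1}^T\pr\big(y^{(t)}\notin\setc^{(t)}\big)\le\alpha+\varepsilon
\qquad\text{and}\qquad
\frac1T\sum_{t=1}^T\Ev\big[\nu(\setc^{(t)})-\ell_{k_t}^{(t)}\big]\le\rho .
\end{equation}
If the sets and labels do not react to the aggregator, the second condition compares it with the best benchmark in hindsight. The aggregator \emph{uses $m$ labels} if its expected number of requests is at most $m$ on every input. It may know $T$, $D$, $f$ and $s$.

Given a probability vector $w$ on $\{0,\dots,K\}$, we vote with a fresh threshold $U^{(t)}$, uniform on $[0,1)$:
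\begin{equation}\label{eq:vote}
\setc^{(t)}=\Big\{y\in\Y:\ \sum_{k=0}^Kw_k\ind\{y\in\setc_k^{(t)}\}>U^{(t)}\Big\}.
\end{equation}
Averaging over $U^{(t)}$, this set misses the label with probability $\sum_kw_k\phi_k^{(t)}$ and has expected size $\sum_kw_k\ell_k^{(t)}$. It therefore suffices to control these two weighted averages.

\section{Weighted voting without labels}
\label{sec:free}
Labels are not needed to choose among valid agents. The reason is that \eqref{eq:valid} extends to weights that change slowly, however they are correlated with the errors.

\begin{lemma}\label{lem:window}
If agent $k$ is valid, $b_0=0$ and $b_1,\dots,b_T\ge0$, then
\[
\sum_{t=1}^Tb_t\big(\phi_k^{(t)}-\alpha\big)\le D\sum_{t=1}^T(b_t-b_{t-1})_+ .
\]
\end{lemma}
\begin{proof}
For $u\ge0$, the set $\{t:b_t>u\}$ is a disjoint union of $\#\{t:b_{t-1}\le u<b_t\}$ windows. Apply \eqref{eq:valid} to each window and integrate over $u$.
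\end{proof}

A \emph{committee} is a subset $A\subseteq[K]$, to which agent $0$ is always added. Each committee runs exponential weights on the sizes of its members. Given $\rho\in(0,1]$, set
\[
\tau:=\frac{\alpha\rho}{24},\qquad \eta:=\frac\tau D,\qquad B:=\Big\lceil\frac{D\log(K+1)}{\tau^2}\Big\rceil .
\]
Divide time into blocks of $B$ rounds. For $k\in A\cup\{0\}$, let $v_{A,k}^{(t)}$ be proportional to $\exp(-\eta\sum_r\ell_k^{(r)})$, where $r$ runs over the earlier rounds of the current block. All other agents get weight zero. Write
\[
\ell_A^{(t)}:=\sum_kv_{A,k}^{(t)}\ell_k^{(t)},\qquad \phi_A^{(t)}:=\sum_kv_{A,k}^{(t)}\phi_k^{(t)} .
\]
Call $A$ \emph{good} if it contains every agent used by the benchmark and no agent of $F$. Throughout this section and the next, we assume
\begin{equation}\label{eq:T1}
T\ge 2SD\log(K+1)/\tau^3 .
\end{equation}

\begin{lemma}\label{lem:committee}
Let $A$ be good. Then:
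\begin{enumerate}
\item[(a)] $\sum_t\big(\ell_A^{(t)}-\ell_{k_t}^{(t)}\big)\le4\tau T$;
\item[(b)] if $b_1,\dots,b_T\in[0,1]$ changes value at most $N$ times, then $\sum_tb_t\big(\phi_A^{(t)}-\alpha\big)\le2\tau T+DN$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:T1} we have $SB\le\tau T$, and in particular there are at most $2T/B$ blocks.

(a) Over $n$ rounds with losses in $[0,1]$, exponential weights have regret at most $\log(K+1)/\eta+\eta n/8$ against each member \citep[Theorem 2.2]{cesa2006}. Use this on the blocks where the benchmark is constant, and the trivial bound $B$ on the fewer than $S$ other blocks. The total is at most
\[
\frac{2T\log(K+1)}{B\eta}+\frac{\eta T}8+SB\le2\tau T+\frac{\tau T}8+\tau T .
\]

(b) Apply Lemma~\ref{lem:window} to the sequence $b_tv_{A,k}^{(t)}$ of each member, and sum over $k$. A round that starts a block, or in which $b_t$ changes, contributes at most $1$ to the total upward variation. In any other round, $v_{A,k}^{(t)}\ge e^{-\eta}v_{A,k}^{(t-1)}$ for all $k$. The weights then decrease by at most $\eta$ in total, and so they also increase by at most $\eta$. The resulting bound is $D(N+2T/B+\eta T)\le DN+2\tau T$.
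\end{proof}

\begin{proposition}\label{prop:zero}
If $f=0$, the vote with weights $(1-\rho/4)\,v_{[K]}^{(t)}+(\rho/4)\,e_0$ is $(0,\rho)$-accurate and uses no labels.
\end{proposition}
\begin{proof}
The committee $[K]$ is good. By Lemma~\ref{lem:committee} with $b_t\equiv1$, the miscoverage is at most $(1-\rho/4)(\alpha+2\tau)\le\alpha$, and the excess size is at most $4\tau+\rho/4\le\rho$.
\end{proof}

\section{The audited COMA meta-algorithm}
\label{sec:algorithm}
From now on $f\ge1$, so that $\Lambda\ge2\log2>1$. By Section~\ref{sec:free}, the labels do not have to identify the best agent. They only have to lead us to a good committee, which does the rest from the sizes.

\subsection{A prior on committees}
Let $\pi$ be the distribution of a committee that includes each agent independently with probability $s/(s+f)$. The family $\G$ of good committees satisfies
\begin{equation}\label{eq:mass}
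\pi(\G)\ge\Big(\frac s{s+f}\Big)^s\Big(\frac f{s+f}\Big)^f=e^{-\Lambda},
\end{equation}
whatever the value of $K$. For a quantity $z_A$ indexed by committees, let $z_\G$ denote its average under $\pi(\cdot\mid\G)$. We use the following standard bound.

\begin{lemma}\label{lem:hedge}
Let $z_A^{(t)}\ge0$, and let $u_A^{(t)}\propto\pi_A\exp(-\sum_{r<t}z_A^{(r)})$ be normalized to sum to one. Then
\[
\sum_t\Big(\sum_Au_A^{(t)}z_A^{(t)}-z_\G^{(t)}\Big)\le\Lambda+\frac12\sum_t\sum_Au_A^{(t)}\big(z_A^{(t)}\big)^2 .
\]
\end{lemma}
\begin{proof}
Let $W=\sum_A\pi_A\exp(-\sum_tz_A^{(t)})$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
\[
\log W=\sum_t\log\sum_Au_A^{(t)}e^{-z_A^{(t)}}\le\sum_t\sum_Au_A^{(t)}\Big(-z_A^{(t)}+\tfrac12\big(z_A^{(t)}\big)^2\Big).
\]
On the other hand, \eqref{eq:mass} and Jensen's inequality give $\log W\ge-\Lambda-\sum_tz_\G^{(t)}$.
\end{proof}

\subsection{Putting a price on miscoverage}
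Each round is audited with probability $p$. The aggregator keeps a price $\lambda$ for one error, measured in units of size, and weights the committees by size plus priced errors. The price rises when an audit shows an error of the vote and falls otherwise.

The algorithm works in at most $J$ phases, each with a cap $\Gamma_j$ on the price. When the price exceeds the cap, the cap is doubled and the price is \emph{lowered}. The idea is that a rising price means that the aggregator has erred more often than the benchmark, and so has saved size relative to it. Lowering the price keeps part of that saving, which then pays for learning in the next phase. Only the first and cheapest phase contributes to the regret.

For $\varepsilon\in[0,\alpha]$, $\rho\in(0,1]$ and $j=1,\dots,J$, define
\begin{equation}\label{eq:par}
\theta:=\frac{\varepsilon+\alpha\rho}{12\alpha},\quad
\kappa:=\frac\theta{16\Lambda},\quad
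m:=\frac{26J\Lambda}{\alpha\theta^2},\quad
p:=\frac mT,\quad
\Gamma_j:=\frac{2^{j+1-J}}\alpha,\quad
\zeta_j:=\frac{\theta p}{\Gamma_j}.
\end{equation}
Note that $\theta\le1/6$ and $\kappa\le\theta/16$.

\begin{algorithm}[h]
\caption{Audited COMA}
\label{alg}
\begin{algorithmic}[1]
\State $j\gets1$, \ $\lambda\gets\Gamma_1/4$, \ $u\gets\pi$
\For{rounds $t=1,\dots,T$}
\State If $\lambda<1/\alpha$, the round is \emph{ordinary} and $w^{(t)}\gets\sum_Au_Av_A^{(t)}$
\State Otherwise, the round is \emph{safe} and $w^{(t)}\gets e_0$
\State Output the vote \eqref{eq:vote} with weights $(1-\rho/4)\,w^{(t)}+(\rho/4)\,e_0$
\State Draw $a_t\sim\mathrm{Bernoulli}(p)$, and request $y^{(t)}$ if $a_t=1$
\State If the round is ordinary, set $u_A\propto u_A\exp\{-\zeta_j(\ell_A^{(t)}+\lambda a_t\phi_A^{(t)}/p)\}$ for all $A$
\State $\lambda\gets\lambda(1+\kappa a_tg_t)$, where $g_t:=(1-\theta)\sum_kw_k^{(t)}\phi_k^{(t)}-\alpha$
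\State If $\lambda>\Gamma_j$, start a new phase: $j\gets j+1$, \ $\lambda\gets\Gamma_j/4$, \ $u\gets\pi$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $f\ge1$, $\varepsilon\in[0,\alpha]$ and $\rho\in(0,1]$. Suppose that \eqref{eq:T1} holds and that $T\ge8Dm/(\alpha\rho^2)$. Then Algorithm~\ref{alg} is $(\varepsilon,\rho)$-accurate and uses
\[
m=3744\,\frac{\alpha J\Lambda}{(\varepsilon+\alpha\rho)^2}
\]
labels. The coverage bound in \eqref{eq:goal} holds even without Assumption~\ref{ass}.
\end{theorem}

\begin{proof}
The expected number of requests is $pT=m$. Let $\lambda_t$ be the price at the start of round $t$, and put $\bar\phi_t=\sum_kw_k^{(t)}\phi_k^{(t)}$ and $\bar\ell_t=\sum_kw_k^{(t)}\ell_k^{(t)}$. The coin $a_t$ is independent of the past and of the sets and label of round $t$.

During phase $j$ we have $\lambda_t\le\Gamma_j$. The price can rise only in ordinary rounds, so it never exceeds $(1+\kappa)/\alpha<\Gamma_J$. Hence phase $J$, if reached, never ends. Let $\lambda_j^{\rm end}$ be the price after the last round of phase $j$, before any reset. Then $0<\lambda_j^{\rm end}\le(1+\kappa)\Gamma_j$.

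\emph{Step 1: coverage.} Each phase multiplies the price by at most $4(1+\kappa)\le5$, so
\[
\sum_{t=1}^T\log(1+\kappa a_tg_t)\le J\log5 .
\]
Use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $g_t^2\le\bar\phi_t+\alpha$, to obtain
\[
\sum_{t=1}^Ta_t\big[(1-\theta-\kappa)\bar\phi_t-(1+\kappa)\alpha\big]\le\frac{J\log5}\kappa\le\frac{26J\Lambda}\theta=\alpha\theta m .
\]
Taking expectations and dividing by $m=pT$ gives
\[
\frac1T\sum_{t=1}^T\Ev\bar\phi_t\le\alpha\,\frac{1+\theta+\kappa}{1-\theta-\kappa}\le\alpha(1+3\theta)=\alpha\Big(1+\frac\rho4\Big)+\frac\varepsilon4 .
\]
The miscoverage of the output is $1-\rho/4$ times the left side, and so it is at most $\alpha+\varepsilon$. No property of the agents has been used.

\emph{Step 2: size within a phase.} Apply Lemma~\ref{lem:hedge} to the ordinary rounds of phase $j$, with
\[
z_A^{(t)}=\zeta_j\Big(\ell_A^{(t)}+\frac{\lambda_ta_t}p\,\phi_A^{(t)}\Big).
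\]
Since $\zeta_j\lambda_t/p\le\theta$, we have $\frac12(z_A^{(t)})^2\le\zeta_j^2+\theta\zeta_j\lambda_ta_t\phi_A^{(t)}/p$. Dividing by $\zeta_j$ and writing $Z_j:=\Lambda/\zeta_j$, we get
\[
\sum_{t\text{ ordinary}}\Big[\bar\ell_t-\ell_\G^{(t)}+\frac{\lambda_ta_t}p\,g_t\Big]\le Z_j+\sum_{t\text{ ordinary}}(\zeta_j+R_t),
\qquad R_t:=\frac{\lambda_ta_t}p\big(\phi_\G^{(t)}-\alpha\big).
\]
In a safe round $g_t=-\alpha$, so the bracket on the left is at most $R_t:=1-\alpha\lambda_ta_t/p$. The price update telescopes over all rounds of the phase:
\[
\sum_{t\in\text{phase }j}\frac{\lambda_ta_t}p\,g_t=\frac{\lambda_j^{\rm end}-\Gamma_j/4}{\kappa p}=16Z_j\Big(\frac{\lambda_j^{\rm end}}{\Gamma_j}-\frac14\Big).
\]
As $\zeta_j\le\zeta_1$, it follows that
\begin{equation}\label{eq:phase}
\sum_{t\in\text{phase }j}\big(\bar\ell_t-\ell_\G^{(t)}\big)\le Z_j\Big(5-16\,\frac{\lambda_j^{\rm end}}{\Gamma_j}\Big)+\sum_{t\in\text{phase }j}(\zeta_1+R_t).
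\end{equation}

\emph{Step 3: summing over phases.} The first term on the right of \eqref{eq:phase} is at most $5Z_j$ for the last phase, and at most $-11Z_j$ for every earlier phase. If the last phase has index $j\ge2$, then $5Z_j=10Z_{j-1}$ is cancelled by the phase before it. In every case, therefore,
\begin{equation}\label{eq:total}
\sum_{t=1}^T\big(\bar\ell_t-\ell_\G^{(t)}\big)\le5Z_1+\zeta_1T+\sum_{t=1}^TR_t .
\end{equation}
By the definition of $J$, we have $12\theta/\rho\le2^J\le6/\rho$. Substituting \eqref{eq:par},
\[
\frac{5Z_1}T=\frac{20\,\theta\,2^{-J}}{26J}\le\frac\rho{12},\qquad
\zeta_1=\frac{2^J\alpha\theta m}{4T}\le\frac{\alpha m}{4\rho T}\le\frac\rho8 .
\]

\emph{Step 4: the remainder.} In a safe round, $R_t$ has conditional mean $1-\alpha\lambda_t\le0$. In an ordinary round, its conditional mean is $\lambda_t(\phi_\G^{(t)}-\alpha)$. The sequence $b_t=\alpha\lambda_t\ind\{\lambda_t<1/\alpha\}$ lies in $[0,1]$ and changes only after an audit. Apply Lemma~\ref{lem:committee}(b) along each realization to every good committee, with $N=\sum_ta_t$. This gives
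\[
\frac1T\sum_{t=1}^T\Ev R_t\le\frac{2\tau}\alpha+\frac{Dm}{\alpha T}\le\frac\rho{12}+\frac\rho8 .
\]
By Lemma~\ref{lem:committee}(a), replacing $\ell_\G^{(t)}$ by $\ell_{k_t}^{(t)}$ in \eqref{eq:total} adds at most $4\tau\le\rho/6$ per round on average. The extra weight on agent $0$ adds at most $\rho/4$. The six contributions sum to $5\rho/6$.
\end{proof}

The number of switches $S$, the number of agents $K$ and the allowance $D$ affect how many rounds are needed, but not how many labels.

\begin{remark}\label{rem:comp}
There is no need to store all $2^K$ committees. Draw $N\ge16e^\Lambda(s+f)\log(K+1)$ of them from $\pi$. For a given $F$ and a given set of benchmark agents, a Chernoff bound shows that the good fraction is below $e^{-\Lambda}/2$ with probability at most $(K+1)^{-2(s+f)}$. There are at most $(K+1)^{s+f}$ such pairs. With high probability, the uniform distribution on the sample thus satisfies \eqref{eq:mass} for all pairs at once, with $\Lambda+\log2$ in place of $\Lambda$. For $s=1$ this requires $O(f^2\log(K+1))$ committees.
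\end{remark}

\begin{remark}
Instead of voting, one can output the set of one agent drawn from the weights. Theorem~\ref{th:upper} then holds for any loss with values in $[0,1]$, such as a rescaled arctangent of the length when $\Y=\mathbb R$. One can also fix the threshold in \eqref{eq:vote} at $1/2$, as in COMA. By Markov's inequality, this at most doubles the bounds on the miscoverage and on the expected size.
\end{remark}

\section{Lower bounds under distribution shift}
\label{sec:lower}
In this section $\Y=[0,1]$ and $\nu$ is Lebesgue measure. The aggregator may output any measurable set, and may request any past label at any time. Define
\[
M:=\max\Big\{1,\frac{\varepsilon}{80\alpha\rho}\Big\},\quad
L_0:=1+\lfloor\log_{21}M\rfloor,\quad
L:=\min\Big\{L_0,\Big\lfloor\frac fs\Big\rfloor\Big\},\quad
n:=1+\Big\lfloor\frac f{Ls}\Big\rfloor .
\]

\begin{theorem}\label{th:lower}
Let $\alpha\le0.1$, $0<\rho\le0.01$ and $0\le\varepsilon\le\min\{\alpha,0.01\}$. Let $1\le s\le\min\{f,S\}$ and $K\ge2f$. Suppose that $T\ge1/(\alpha\rho)$ is a multiple of $Ls$, and that $D\ge\log(KT^3)/(8\alpha\rho)$. If an $(\varepsilon,\rho)$-accurate aggregator uses $m$ labels, then
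\[
m\ge\frac{\alpha\,Ls\log n}{2\cdot10^6\,(\varepsilon+\alpha\rho)^2}.
\]
\end{theorem}

The proof hides one valid agent among $n$ candidates, $Ls$ times in a row, at $L$ growing scales. The aggregator would like to overcover at the small scales, where this is cheap. It cannot do so, because any scale might be the last. It must therefore solve most of the $Ls$ identification problems, although the benchmark solves only $s$ of them.

\begin{proof}
\emph{Step 1: the construction.} Set
\[
\Delta:=20\varepsilon+200\alpha\rho,\qquad \alpha_1:=\alpha(1-\rho)+\Delta,\qquad \beta:=\Delta/\alpha_1,\qquad \sigma_j:=21^{j-L}\quad(j\in[L]).
\]
Then $\alpha\le\alpha_1\le1/2$ and $\beta<1$. Also $\beta\ge\min\{\Delta/(2\alpha),1/2\}\ge40\rho M$, where we used $\rho\le0.01$ and $\varepsilon\le\alpha$. Since $\sigma_1\ge1/M$,
\begin{equation}\label{eq:smallest}
\beta\sigma_1\ge40\rho .
\end{equation}
Let $r_1,\dots,r_n:(0,1]\to\{-1,1\}$ be the first $n$ Rademacher functions. Let $H\subset(0,1]$ consist of the $z$ for which the fractional part of $2^nz$ is below $(1+\beta)/2$. Under Lebesgue measure, $H$ has probability $(1+\beta)/2$ and is independent of $r_1,\dots,r_n$.

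Divide time into $L$ equal \emph{stages}, and each stage into $s$ equal \emph{segments}. Each segment has its own $n$ agents, called its candidates, and a hidden index $\xi$. The hidden indices are independent and uniform on $[n]$. This takes $Lsn\le2f$ agents, and any remaining agents always send $\Y$. In a segment of stage $j$:
\begin{itemize}
\item the labels are independent given the hidden indices; each is $0$ with probability $1-2\alpha_1$, and otherwise equals $\sigma_jZ$, where $Z$ has density $1+\beta r_\xi$ on $(0,1]$;
\item candidate $h\in[n]$ sends $\{0\}\cup\sigma_j\{r_h=1\}$, which has size $\sigma_j/2$;
\item the candidates of all other segments send $\{0\}\cup\sigma_jH$, which has size $\sigma_j(1+\beta)/2$.
\end{itemize}
The sets reveal nothing about the hidden indices. For $j\in[L]$, let $\mathcal E_j$ be the environment that follows this description until the end of stage $j$, after which all labels are $0$ and all candidates send $\{0\}$. Up to that time, the aggregator behaves identically in $\mathcal E_j$ and $\mathcal E_L$.

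Call candidate $\xi$ the \emph{winner} of its segment. Let $F$ consist of the other candidates, so that $|F|=Ls(n-1)\le f$. In every round, inside or outside its segment, a winner errs with probability at most $\alpha_1(1-\beta)=\alpha-\alpha\rho$. By Hoeffding's inequality, it violates \eqref{eq:valid} on a given window of length $q$ with probability at most
\[
\exp\{-2(D+\alpha\rho q)^2/q\}\le e^{-8\alpha\rho D}.
\]
In each $\mathcal E_j$, Assumption~\ref{ass} thus fails with probability at most $1/T\le\alpha\rho$. Condition on the hidden indices and the labels, apply \eqref{eq:goal}, and average. In each $\mathcal E_j$, the miscoverage is then at most $\alpha+\varepsilon+\alpha\rho$, and the excess size over a benchmark made of winners is at most $2\rho$.

\emph{Step 2: the aggregator cannot use large sets.} For a round $t$ of stage $j$, define
\[
x_t:=\int_0^1\ind\{\sigma_jz\in\setc^{(t)}\}\,dz,\qquad
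c_{t,h}:=\int_0^1\ind\{\sigma_jz\in\setc^{(t)}\}\,r_h(z)\,dz .
\]
Then $\nu(\setc^{(t)})\ge\sigma_jx_t$. Let $d_j$ be the average of $\Ev x_t-1/2$ over stage $j$, and let $\bar d$ be the average of $d_1,\dots,d_L$.

In $\mathcal E_j$, consider the benchmark that follows the $s$ winners of stage $j$, using the first of them before that stage and the last of them after it. Its size is $\sigma_i(1+\beta)/2$ in stage $i<j$, is $\sigma_j/2$ in stage $j$, and is zero afterwards. Hence
\[
P_j:=\sum_{i\le j}\sigma_id_i\le\frac\beta2\sum_{i<j}\sigma_i+2L\rho\le\frac{\beta\sigma_j}{40}+2L\rho .
\]
Summation by parts gives $\sum_jd_j=\sum_j\mu_jP_j$, where $\mu_j=1/\sigma_j-1/\sigma_{j+1}$ for $j<L$ and $\mu_L=1/\sigma_L$. These coefficients satisfy $0\le\mu_j\le1/\sigma_j$ and sum to $1/\sigma_1$. With \eqref{eq:smallest}, we obtain
\begin{equation}\label{eq:dbar}
\bar d\le\frac\beta{40}+\frac{2\rho}{\sigma_1}\le\frac{3\beta}{40}.
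\end{equation}

\emph{Step 3: coverage forces agreement with the winners.} We now work in $\mathcal E_L$. Given $\setc^{(t)}$ and the hidden indices, the label is missed with probability at least $2\alpha_1(1-x_t-\beta c_{t,\xi})$, where $\xi$ is the index of the current segment. Let $\bar c$ be the average of $\Ev c_{t,\xi}$ over all rounds. Then
\[
\alpha+\varepsilon+\alpha\rho\ge\alpha_1-2\alpha_1\bar d-2\Delta\bar c .
\]
Substituting $\alpha_1=\alpha-\alpha\rho+\Delta$ and using \eqref{eq:dbar},
\begin{equation}\label{eq:cbar}
\bar c\ge\frac12-\frac{\varepsilon+2\alpha\rho}{2\Delta}-\frac{\bar d}\beta\ge\frac12-\frac1{40}-\frac3{40}=0.4 .
\end{equation}

\emph{Step 4: agreement requires labels.} The functions $1,r_1,\dots,r_n$ are orthonormal, so $\sum_hc_{t,h}^2\le x_t(1-x_t)\le1/4$. We can therefore guess the hidden index of a segment as follows: choose one of its rounds $t$ uniformly, and guess each $h$ with probability at least $4c_{t,h}^2$. By \eqref{eq:cbar} and Jensen's inequality, the success probability, averaged over the segments, is at least $4\bar c^{\,2}\ge0.64$.

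Let $V$ consist of the aggregator's random seed and the labels it has seen, and let $\Xi$ be the vector of hidden indices. Write $\mathrm{kl}$ for the binary relative entropy. A guess independent of $\xi$ succeeds with probability $1/n$. By data processing, a segment with success probability $u$ thus has mutual information $I(\xi;V)\ge\mathrm{kl}(u\,\|\,1/n)$. The hidden indices are independent, and $\mathrm{kl}(\cdot\,\|\,1/n)$ is convex and increases on $[1/n,1]$. It follows that
\begin{equation}\label{eq:fano}
I(\Xi;V)\ge Ls\,\mathrm{kl}(0.64\,\|\,1/n)\ge\frac{Ls\log n}{25}.
\end{equation}
For the last inequality, the divergence exceeds $0.039$ when $n=2$, and is at least $0.64\log n-0.654$ when $n\ge3$.

For an upper bound, let $Q$ be the law of $V$ when the sets are unchanged but every $Z$ is uniform. Then $I(\Xi;V)\le\Ev\,\mathrm{KL}(\pr_{V\mid\Xi}\,\|\,Q)$. By the chain rule, the right side is the expected number of distinct labels requested, times the divergence of one label. That divergence is at most the $\chi^2$-divergence, which equals $2\alpha_1\beta^2\le2\Delta^2/\alpha$. So $I(\Xi;V)\le2m\Delta^2/\alpha$. Combining this with \eqref{eq:fano} and $\Delta\le200(\varepsilon+\alpha\rho)$ proves the theorem.
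\end{proof}

The conditions on $T$ and $D$ in Theorems~\ref{th:upper} and~\ref{th:lower} are compatible. With the other parameters fixed, both hold for all large multiples $T$ of $Ls$, provided that $\log(KT^3)/(8\alpha\rho)\le D=o(T)$.

\begin{corollary}\label{cor:tight}
Suppose that the conditions of Theorems~\ref{th:upper} and~\ref{th:lower} hold, and that $\varepsilon\le\alpha\rho$ or $f\ge sJ^2$. Then, up to absolute constants, the least number of labels used by an $(\varepsilon,\rho)$-accurate aggregator is
\[
\frac{\alpha}{(\varepsilon+\alpha\rho)^2}\cdot s\log\Big(1+\frac fs\Big)\cdot\log\Big(2+\frac{\varepsilon}{\alpha\rho}\Big).
\]
\end{corollary}
\begin{proof}
Since $M\le2+\varepsilon/(\alpha\rho)\le82M$, we have $J/12\le L_0\le J$. If $\varepsilon\le\alpha\rho$, then $L=L_0=1$ and $n>f/s$. If $f\ge sJ^2$, then $L=L_0$ and $n>f/(sJ)\ge\sqrt{f/s}$. In both cases $L\ge J/12$ and $f/s\le n^2$. As $n\ge2$,
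\[
s\log(1+f/s)\le\Lambda\le s\big(1+\log(1+f/s)\big)\le4s\log n .
\]
Finally, $n\le1+f/s$, so both theorems give the stated order.
\end{proof}

\begin{remark}\label{rem:iid}
For $\varepsilon=0$ and $s=1$, the hard instance is iid, so at the nominal level drift does not change the order of the label count. At level $1-2\alpha$ it does. Suppose that the sets and labels are iid across rounds, and that at most $f<K$ agents have miscoverage above $\alpha$. Output $\Y$ during the first $2\lceil\sqrt T\rceil$ rounds. Rank the agents by average size on the first half of these rounds, and request $m$ labels from the second half. Among the first $f+1$ agents in the ranking, follow the first whose audited error rate is at most $5\alpha/4$, or agent $0$ if there is none.

By Chernoff bounds, except with probability $(f+1)e^{-c\alpha m}$ for an absolute $c>0$, each of these agents passes if its miscoverage is at most $\alpha$ and fails if it exceeds $3\alpha/2$. Making this probability at most $\alpha\rho/2$ gives miscoverage at most $2\alpha$ and, for large $T$, excess size at most $\rho$. This uses $O(\alpha^{-1}[\log(1+f)+\log(1/(\alpha\rho))])$ labels. In the range of Corollary~\ref{cor:tight}, drift requires order $\alpha^{-1}\log(1+f)\log(1/\rho)$.
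\end{remark}

\section{Conclusion}
\label{sec:conclusion}
Aggregating conformal sets involves two tasks with very different costs. Finding and tracking the best of many valid agents requires only their sizes. Guarding against faulty agents requires labels, but their number is bounded independently of the horizon and of the number of agents. Corollary~\ref{cor:tight} identifies this number up to constants, and shows how quickly it falls when some coverage is given up.

Some cases remain open. The bounds are not shown to match when $s>f$, or when $\varepsilon>\alpha\rho$ and $f<sJ^2$, and the lower bound does not cover a constant allowance $D$. Our guarantees are in expectation, and the algorithm outputs the whole space $\Y$ in some rounds. We have not optimized the constants or the required horizon, and we have not tested the method empirically. Finally, the agents are assumed to obtain their own feedback, and it would be useful to know the total cost when they too must pay for labels.

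\end{document}
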